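\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\title{Linear Regression with Dilated Linear Constraints:\\ One Estimator for Every Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear constraints on a regression vector are usually imposed during the fit or enforced afterwards by a projection. Both methods can miss the minimax risk by a factor of order $d^{1/2}$, where $d$ is the rank of the design. We show that it is better to enlarge the constraints. Under Gaussian noise, least squares over the constraint set dilated by $d^{1/3}$ about a suitable centre is within a factor $30\,d^{1/3}$ of the minimax risk, for every polyhedron, every design, and all norms simultaneously. The exponent $1/3$ is optimal in two unconditional senses. No estimator, whatever its running time, improves on it for all norms, even on the simplex. For the Euclidean norm alone, no estimator improves on it with polynomially many queries to the constraints. For estimators required to satisfy the constraints, the optimal exponent for all norms is $1/2$.
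\end{abstract}

\section{Introduction}

In many regression problems the coefficients are known to lie in a polyhedron. They may be non-negative, be ordered, or form a probability vector. The design is often fixed by the application and badly conditioned, and the object of interest is the coefficient vector itself. In tumor deconvolution, for instance, the columns of the design are the signatures of cell types and the coefficients are their proportions.

\paragraph{Incorporating priors}
There are two usual ways to exploit such knowledge. Cibersort \cite{Newman} fits an unconstrained Support Vector Regression (SVR) and then maps the result to the simplex. Klopfenstein and Vaiter \cite{KV} put the constraints inside the SVR problem, expecting a better estimate, and support this with experiments in root mean squared error (RMSE) and mean absolute error (MAE). Their comparison leads to the question studied here. Given a design and linear constraints, how close can one estimator come to the best possible accuracy, however that accuracy is measured?

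\paragraph{From least squares to the minimax risk}
For the identity design and the Euclidean loss, the minimax rate over a bounded convex set is known \cite{Neykov23}, and constrained least squares can miss it \cite{Zhang,Chatterjee,PN}. Kur, Putterman and Rakhlin \cite{KPR} showed that, in prediction loss, the failure is always due to bias. For general designs, near-optimal and computable estimators are known for a single linear functional \cite{Donoho}, for prediction over the $\ell_1$ ball \cite{Zhang}, and for special symmetric sets such as ellitopes \cite{JN20}. Juditsky and Nemirovski \cite{JN22} point out that their generic estimate has no near-optimality guarantee in the general situation. To our knowledge, the best factor available for all constraints and all designs is the elementary $O(\sqrt d)$ recalled in Section~\ref{sec:twopoint}.

\paragraph{Priors and several losses}
A minimax estimator is built for one loss. An estimated vector of proportions is used in many ways, for example to read off the total proportion of a group of cell types. Such goals can conflict. This was shown in nonparametric models by Bickel and Ritov \cite{BR} and by Cai, Low and Zhao \cite{CLZ}, and it is related to lower bounds on the bias--variance trade-off \cite{DSH}. We determine how large the conflict can be in constrained linear regression.

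\paragraph{Priors and computation}
Neykov \cite{Neykov25} gives efficient near-minimax estimators for certain type-2 bodies, and a conditional hardness result for general bodies in the sequence model. Outer relaxations of a constraint set have been used to save computation at a statistical cost \cite{CJ}, and Al-Ghattas \cite{AlG} gives examples where a larger set lowers the risk of least squares. The enlargement used below is a dilation of the original set, and its purpose is to reduce bias.

\paragraph{Contributions}
Dilating the constraints by a factor $\lambda\geq1$ relaxes constrained least squares by a controlled amount. Our main result is that $\lambda=d^{1/3}$ gives an estimator within $O(d^{1/3})$ of the minimax risk for all seminorms at once (Theorem~\ref{thm:upper}). It needs no condition on the design and no symmetry of the constraints, and it covers Gaussian and Laplace noise. For bounded constraints it is computed by two convex quadratic programs. We then prove two matching lower bounds, one statistical (Theorem~\ref{thm:stat}) and one computational (Theorem~\ref{thm:oracle}). By contrast, constrained SVR and projected SVR can each lose a factor of order $\sqrt d$ in RMSE alone (Proposition~\ref{prop:svr}).

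\paragraph{Outline}
Section~\ref{sec:dilated} presents the model and the dilated problem. Section~\ref{sec:upper} gives the algorithm and its risk bound, and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendices.

\paragraph{Notations}
The design is $X\in\R^{n\times p}$, with rows $X_{i:}$, pseudo-inverse $X^+$ and rank $d\geq1$. The orthogonal projector onto its range is $P$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the Euclidean projection onto $K$, $e_j$ for the canonical vectors and $\cS$ for the probability simplex of $\R^p$. Relative entropy is $\KL$, and mutual information is $I(\cdot\,;\cdot)$. The symbols $c_0,C_0$ denote positive absolute constants, which may change between statements.

\section{Regression with dilated constraints}\label{sec:dilated}

We observe
\[
y=X\beta+\xi,\qquad \beta\in K=\{u\in\R^p: Au\leq b,\ \Gamma u=b'\}\neq\emptyset .
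\]
Our risk bound uses only that $K$ is convex and $XK$ is closed, so it also holds for every compact convex $K$. The noise is centred and its law is known. Writing $Q_h$ for the law of $h+\xi$, we assume that for all $h\in\R^n$ and all locally Lipschitz $f$,
\begin{equation}\label{noise}
\KL(Q_h\|Q_0)\leq\tfrac12\|h\|^2,\qquad
\operatorname{Var}f(\xi)\leq\kappa^2\,\E\|\nabla f(\xi)\|^2 .
\end{equation}
Gaussian noise $\mathcal N(0,I_n)$ satisfies \eqref{noise} with $\kappa=1$. Independent Laplace coordinates with density $e^{-|t|}/2$ satisfy it with $\kappa=2$: a shift by $h$ costs $|h|+e^{-|h|}-1\leq h^2/2$ in each coordinate, and the second inequality is in \cite{BL}. Other noise levels are obtained by rescaling $X$ and $y$.

\begin{definition}
For a seminorm $N$ on $\R^p$, the risk of an estimator and the minimax risk are
\[
\cR_N(\hat\beta)=\sup_{\beta\in K}\E\,N(\hat\beta-\beta),\qquad
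\cR_N^*=\inf_{\hat\beta}\cR_N(\hat\beta).
\]
Estimators may be randomized and may take values outside $K$. The \emph{universal ratio} $\rho(\hat\beta)$ is the smallest $\rho$ such that $\cR_N(\hat\beta)\leq\rho\,\cR_N^*$ for every $N$ with $\cR_N^*<\infty$.
\end{definition}

Seminorms include RMSE, MAE, the largest coordinate error, the prediction error, and the error on any linear functional. Note that the risks are not squared.

\subsection{Previous work: constrained and projected estimators}

With its slack variables eliminated, the estimator of \cite{KV} solves
\begin{equation}\tag{LSVR}\label{lsvr}
\min_{u\in K,\ \beta_0\in\R,\ \epsilon\geq0}\ \frac12\|u\|^2
+C\Big(\nu\epsilon+\frac1n\sum_{i=1}^n\big(|X_{i:}u+\beta_0-y_i|-\epsilon\big)_+\Big).
\end{equation}
It is compared there with constrained least squares and with \emph{projected SVR}, which solves \eqref{lsvr} over $u\in\R^p$ and then applies $\Pi_K$. Each of the three can be far from optimal.

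\begin{proposition}\label{prop:svr}
Let the noise be Gaussian, $K=\cS$, $N=\|\cdot\|$, and let $p$ be even and large enough.
\begin{enumerate}
\item There is a design on which constrained least squares and \eqref{lsvr} have risk at least $c_0\sqrt p\,\cR_N^*$. This holds for any rule, even data-driven, that selects $C>0$ and $\nu\in[2/\sqrt p,1]$.
\item There is a design on which projected SVR has risk at least $c_0\sqrt p\,\cR_N^*$, for any rule that selects $C>0$ and $\nu\in[0,1]$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:svr}. In the first design, many active constraints each push the estimate slightly, all in the same direction. In the second, the constraints are needed to resolve the kernel of $X$, and a final projection cannot do this.

\subsection{The dilated optimization problem}

For $\lambda\geq1$ and $c\in K$, let $K_\lambda(c)=c+\lambda(K-c)$. Least squares over this set is the problem
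\begin{equation}\tag{DLS}\label{dls}
\begin{aligned}
&\min_{v\in\R^p} && \|y-Xv\|^2\\
&\text{subject to} && Av\leq b+(\lambda-1)(b-Ac),\qquad \Gamma v=b' .
\end{aligned}
\end{equation}
Only the right-hand side of the inequalities has changed. We choose $c$ as a point from which the dilated set fits pure noise best. Define
\[
W_\lambda(c)=\E\Big[\|\xi\|^2-\min_{u\in K}\|\xi-\lambda X(u-c)\|^2\Big],
\qquad W_\lambda^*=\sup_{c\in K}W_\lambda(c).
\]
This is an offset complexity in the sense of \cite{LRS}; see also \cite{Chatterjee}.

\begin{definition}
A \emph{centre} is a point $c\in K$, possibly random but independent of $y$, with $\E[W_\lambda^*-W_\lambda(c)]\leq1$. A \emph{dilated estimator} $\hat\beta_\lambda$ is a feasible point of \eqref{dls}, for a centre $c$, whose objective is within $1$ of the minimum.
\end{definition}

\begin{proposition}\label{prop:bias}
Fix $c,\beta\in K$ and let $V=\Pi_{XK_\lambda(c)}(y)-X\beta$. Then
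\begin{enumerate}
\item $W_\lambda$ is concave on $K$ and $0\leq W_\lambda\leq\kappa^2d$;
\item $\E\|V\|^2\leq W_\lambda^*$;
\item $\|\E V\|^2\leq W_\lambda^*/\lambda+W_\lambda^*-W_\lambda(c)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:bias}. The first statement shows that centres exist. The third is the reason for dilating: the bound on the squared bias of the fitted values is divided by $\lambda$.

\section{One estimator for every loss}\label{sec:upper}

\subsection{Previous work: the two-point bound}\label{sec:twopoint}

Le Cam's two-point argument, in the form of a modulus of continuity \cite{Donoho}, gives
\begin{equation}\label{twopoint}
N(u-u')\leq4\,\cR_N^*\,\big(1+\|X(u-u')\|\big)\qquad\text{for all }u,u'\in K .
\end{equation}
We recall the proof in Appendix~\ref{app:upper}. Constrained least squares satisfies $\E\|X(\hat\beta-\beta)\|\leq\kappa\sqrt d$, so its universal ratio is at most $4(1+\kappa\sqrt d)$. By Proposition~\ref{prop:svr}, this order cannot be improved for that estimator.

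\subsection{Computing the centre}

If $K$ and the noise law are both centrally symmetric, concavity shows that the centre of symmetry of $K$ maximizes $W_\lambda$. The estimator then requires no further knowledge of the noise, not even its level. In general we replace the expectation in $W_\lambda$ by an average over simulated noise.

\begin{algorithm}[ht]
\caption{Dilated least squares}\label{alg}
\begin{algorithmic}
\Require $X$, $y$, $K$, a number of simulations $m$, and $\lambda$ (by default $d^{1/3}$)
\State Draw independent copies $\xi_1,\dots,\xi_m$ of the noise
\State Minimize $\frac1m\sum_{j=1}^m\|\xi_j-\lambda X(u_j-c)\|^2$ over $c,u_1,\dots,u_m\in K$, to accuracy $\frac12$
\State Solve \eqref{dls} with this $c$, to accuracy $1$
\State \Return the solution of \eqref{dls}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:centre}
Suppose that $XK$ has diameter $D<\infty$. If $m\geq C_0\kappa^4d^3\log(2+\kappa\lambda Dd)$, the point $c$ of Algorithm~\ref{alg} is a centre.
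\end{proposition}

The proof is in Appendix~\ref{app:centre}. Both steps are convex quadratic programs of polynomial size. The constraints need not even be listed. Suppose that $K$ lies between the balls of radii $1/R$ and $R$ about the origin, and that an oracle returns a violated inequality for any point outside $K$. Then the ellipsoid method \cite{GLS} finds feasible points of the required accuracy. Its expected number of oracle calls and arithmetic operations is polynomial in $n$, $p$, $\kappa$ and $\log(2+\lambda R+\|X\|_{\rm op})$.

\subsection{Risk bound}

\begin{theorem}\label{thm:upper}
Let $K$ and $X$ be arbitrary.
\begin{enumerate}
\item Under Gaussian noise, for every $\lambda\geq1$,
\[
\rho(\hat\beta_\lambda)\leq18\lambda+12\sqrt{W_\lambda^*/\lambda}\leq18\lambda+12\sqrt{d/\lambda}.
\]
In particular, for $\lambda=d^{1/3}$,
\[
\cR_N(\hat\beta_\lambda)\leq30\,d^{1/3}\,\cR_N^*\qquad\text{for every seminorm }N .
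\]
\item Under any noise satisfying \eqref{noise}, the choice $\lambda=d^{1/3}$ gives $\rho(\hat\beta_\lambda)\leq(18+12\kappa+4\kappa^3)\,d^{1/3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bias is controlled by Proposition~\ref{prop:bias} and \eqref{twopoint}. To control the fluctuations, we shrink the estimate back into $K$ and treat it as the unknown parameter of a second, fictitious experiment. The shrunken fitted values are a $1/\lambda$-Lipschitz function of the noise, so the second experiment reveals little about them. Yet a minimax estimator for $N$ recovers its parameter to accuracy $\cR_N^*$. The shrunken estimate must therefore already be concentrated in the seminorm $N$. The idea of comparing the variance of least squares with the minimax risk is due to \cite{KPR}, for the prediction loss. The argument given here works for every seminorm.

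Neither $p$ nor the number of constraints enters the bound. For nonlinear regression on any finite set of features, with any linear constraints, the factor is thus $O(n^{1/3})$. If a feasible answer is needed for a given loss $N$, an $N$-nearest point of $K$ to $\hat\beta_\lambda$ has at most twice the error. For RMSE, applying $\Pi_K$ does not increase the error at all.

\section{Optimality}\label{sec:lower}

In this section the noise is Gaussian.

\subsection{Regression onto the simplex}

Our first lower bound holds for all estimators, with no restriction on computation.

\begin{theorem}\label{thm:stat}
Let $K=\cS$ and let $n$ be large enough.
\begin{enumerate}
\item There is a design with $n$ rows on which every estimator has $\rho(\hat\beta)\geq n^{1/3}/100$.
\item For each $\lambda\in[1,n^{1/3}]$, there is a design with $n$ rows on which every estimator with values in $\bigcup_{c\in K}K_\lambda(c)$ has $\rho(\hat\beta)\geq\sqrt{n/\lambda}\,/80$.
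\item For $p=n$ and $X$ a suitable multiple of the identity, every estimator has $\rho(\hat\beta)\geq c_0(n/\log n)^{1/3}$. This remains true if the only losses considered are MAE and the errors $|\sum_{i\in S}(\hat\beta_i-\beta_i)|$ on group totals.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. Together with Theorem~\ref{thm:upper}, it determines the best universal ratio in the worst case over problems of rank at most $d$:
\begin{center}
\begin{tabular}{|l|c|}
\hline
\textbf{Values allowed for the estimator}&\textbf{Optimal ratio}\\ \hline
The constraint set $K$&$\Theta(d^{1/2})$\\
Dilates of $K$ by $\lambda\leq d^{1/3}$&$\Theta(\sqrt{d/\lambda})$\\
All of $\R^p$&$\Theta(d^{1/3})$\\ \hline
\end{tabular}
\end{center}
Dilated least squares attains each line. The first line covers every constrained or projected method, so leaving $K$ is necessary to reach the exponent $1/3$. The designs in the first two statements are very wide. The third statement shows that the obstruction is already present, up to a logarithm, for an orthogonal design.

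\subsection{Regression with constraints given by an oracle}

When the loss is fixed in advance, a ratio arbitrarily close to $1$ is achievable by definition, and the only obstacle is computation. An \emph{oracle estimator} receives $X$ and $y$, may be randomized, and has unlimited computing power. It learns about $K$ only by evaluating $\Pi_K$ at points of its choice. Each such call yields a most violated valid inequality, so Algorithm~\ref{alg} can be run in this model.

\begin{theorem}\label{thm:oracle}
Let $N=\|\cdot\|$. For $n$ large enough, there are a design $X\in\R^{n\times2n}$ and a family of polytopes, each lying between the balls of radii $1/n$ and $n$ about the origin, with the following property. Every oracle estimator whose expected number of calls is always at most $\exp(n^{1/3})$ satisfies, on some polytope of the family,
\[
\cR_N(\hat\beta)\geq\frac{n^{1/3}}{50}\,\cR_N^* .
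\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Hiding a long vertex from an oracle is a classical device in the approximation of diameters \cite{Brieden}. Here the observation itself points towards the hidden vertex. We also hide a thin slab, which makes the position along that vertex easy to estimate for someone who knows $K$. The theorem shows that, for RMSE, every query budget from a sufficiently large polynomial up to $\exp(n^{1/3})$ gives the same worst-case ratio, up to a constant.

\section{Conclusion}

Least squares over the constraints dilated by $d^{1/3}$ is within $O(d^{1/3})$ of minimax for every loss. In the worst case no estimator does better, and no efficient oracle method does better even for RMSE.

These are worst-case statements, and particular designs can allow much smaller ratios. Theorem~\ref{thm:oracle} uses polytopes with very many facets and says nothing about a short explicit list of inequalities. Two questions remain. Can the centre of an asymmetric set be found without knowing the noise law? Does the $\epsilon$-insensitive loss over dilated constraints give a similar guarantee under heavy tails?

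\appendix

\section{Proof of Proposition~\ref{prop:svr}}\label{app:svr}

\begin{proof}[Proof of part 1]
Let $p=2m+2$ and $n=2m+1$, and write $u=(t,s,\gamma_1,\dots,\gamma_{2m})$. Put $\sigma_i=1$ for $i\leq m$ and $\sigma_i=-1$ for $m<i\leq2m$. Define
\[
X_{i:}u=\sigma_i(t+4m\gamma_i)\quad(i\leq2m),\qquad X_{n:}u=\sqrt m\,t .
\]
The estimator $\hat t=y_n/\sqrt m$, $\hat\gamma_i=(\sigma_iy_i-\hat t)/(4m)$, $\hat s=1-\hat t-\sum_i\hat\gamma_i$ is unbiased. Its three blocks have total variances at most $1/m$, $1/(4m)$ and $3/(8m)$. Hence $\cR_N^*\leq\sqrt{2/m}$.

Now let $\beta=e_1$. A standard Gaussian exceeds $0.55$ with probability greater than $0.29$. So, with probability tending to $1$, each half of $\{1,\dots,2m\}$ contains at least $m/4$ indices with $-\sigma_i\xi_i\geq0.55$, and $|\xi_n|\leq0.05\sqrt m$. We show that on this event every solution of either problem has $t\leq0.95$. Its error is then at least $0.05$, which proves the claim.

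Suppose that a solution has $t>0.95$. For least squares, set $\beta_0=0$. The signed residuals of the first $2m$ rows are
\[
\delta_i=\sigma_i(X_{i:}u+\beta_0-y_i)=t-1+4m\gamma_i+\sigma_i\beta_0-\sigma_i\xi_i .
\]
In a half where $\sigma_i\beta_0\geq0$, at least $m/4$ of them are at least $1/2$.

For small $\eta>0$, decrease $t$ by $\eta$, increase each $\gamma_i$ by $\eta(1-\operatorname{sign}\delta_i)/(4m)$, and give the remaining mass to $s$. That mass is non-negative, so the new point is in $\cS$. Each nonzero $|\delta_i|$ decreases by $\eta$, and each zero $\delta_i$ stays zero. The last residual changes by $\sqrt m\,\eta$.

For least squares, the last residual is at most $0.1\sqrt m$ in absolute value. The derivative in $\eta$ of half the objective is therefore at most $-m/8+m/10<0$, a contradiction.

For \eqref{lsvr}, $\|u\|^2$ strictly decreases, because mass moves from a coordinate above $0.95$ to coordinates below $0.05$. It remains to see that the term multiplied by $C$ does not increase. If $\epsilon=0$, it changes by at most $(\sqrt m-m/4)\eta/n\leq0$. If $\epsilon>0$, we also replace $\epsilon$ by $\epsilon-\eta$. The first $2m$ losses are then unchanged, and the term changes by at most $-\nu\eta+(\sqrt m+1)\eta/n$. This is non-positive since $\nu\geq2/\sqrt p\geq1/\sqrt m$. Both cases contradict optimality.
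\end{proof}

\begin{proof}[Proof of part 2]
By Kashin's theorem \cite{Kashin}, there is a subspace $F\subset\R^p$ of dimension $p/2$ on which $\|u\|\leq C_0\|u\|_1/\sqrt p$. Let the rows of $U$ be an orthonormal basis of $F^\perp$, and let $X=pU$.

Decompose the error of constrained least squares as $v=v_F+v_\perp$. We have $\|v_\perp\|\leq\|\xi\|/p$ and $\|v_F\|_1\leq2+\sqrt p\,\|v_\perp\|$. Hence $\|v\|\leq2C_0/\sqrt p+(1+C_0)\|\xi\|/p$, and $\cR_N^*=O(p^{-1/2})$.

Since $\sum_j\|Ue_j\|^2=p/2$, some $j$ has $\|Ue_j\|^2\leq1/2$. Let $\beta=e_j$. The vector $U^Ty/p$ fits the data exactly and has norm at most $2^{-1/2}+\|\xi\|/p$. Comparing objectives, with $\beta_0=\epsilon=0$, shows that the unconstrained SVR solution has no larger norm. The map $\Pi_\cS$ is $1$-Lipschitz and $\|\Pi_\cS(0)\|=p^{-1/2}$. So the expected distance from projected SVR to $e_j$ is at least $1-2^{-1/2}-2p^{-1/2}$.
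\end{proof}

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

\begin{proof}
The function $(u,c)\mapsto\|\xi-\lambda X(u-c)\|^2$ is jointly convex, so its minimum over $u\in K$ is convex in $c$. This minimum lies between $\|\xi-P\xi\|^2$ and $\|\xi\|^2$. Applying \eqref{noise} to linear functions gives $\E\|P\xi\|^2\leq\kappa^2d$. This proves part 1.

Let $u^*=c+(\beta-c)/\lambda\in K$. Then $XK_\lambda(c)-X\beta=\lambda X(K-u^*)$, and so
\begin{equation}\label{Vproj}
V=\Pi_{\lambda X(K-u^*)}(\xi),\qquad W_\lambda(u^*)=\E\big[\|\xi\|^2-\|\xi-V\|^2\big].
\end{equation}
The set $\lambda X(K-u^*)$ contains $0$, so $\langle\xi-V,V\rangle\geq0$. Hence $\|\xi\|^2-\|\xi-V\|^2\geq\|V\|^2$, which gives part 2.

That set is also closed and convex, so $\E V=\lambda X(\bar u-u^*)$ for some $\bar u\in K$. It follows that $V-\E V\in\lambda X(K-\bar u)$. We use this vector as a candidate in the definition of $W_\lambda(\bar u)$. Since $\E(\xi-V)=-\E V$,
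\[
W_\lambda^*\geq W_\lambda(\bar u)\geq\E\big[\|\xi\|^2-\|\xi-V+\E V\|^2\big]=W_\lambda(u^*)+\|\E V\|^2 .
\]
By part 1,
\[
W_\lambda(u^*)\geq(1-1/\lambda)W_\lambda(c)+W_\lambda(\beta)/\lambda\geq W_\lambda(c)-W_\lambda^*/\lambda .
\]
The last two displays give part 3.
\end{proof}

\section{Proof of Proposition~\ref{prop:centre}}\label{app:centre}

\begin{proof}
Let $T=\lambda XK$. For $z\in T$, put $f_z(\xi)=\|P\xi\|^2-\operatorname{dist}^2(z+P\xi,T)$, so that $W_\lambda(c)=\E f_{\lambda Xc}(\xi)$. The algorithm maximizes $\frac1m\sum_jf_{\lambda Xc}(\xi_j)$ over $c\in K$ to accuracy $1/2$. It therefore suffices to prove that
\[
\Delta:=\E\sup_{z\in T}\Big|\frac1m\sum_{j=1}^mf_z(\xi_j)-\E f_z(\xi)\Big|\leq\frac14 .
\]
The distance in $f_z$ is at most $\|P\xi\|$ and is $1$-Lipschitz in $z$. Thus $0\leq f_z(\xi)\leq\|P\xi\|^2$, and $z\mapsto f_z(\xi)$ is $2\|P\xi\|$-Lipschitz on $T$. Applying \eqref{noise} to $\|P\xi\|^2$ gives $\E\|P\xi\|^4\leq\kappa^4d^2+4\kappa^4d\leq5\kappa^4d^2$.

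Take an $\eta$-net of $T$ with $\eta=1/(32\kappa\sqrt d)$ and cardinality $M\leq(1+2\lambda D/\eta)^d$. Symmetrization and the maximal inequality for finitely many Rademacher sums \cite{BLM} give
\[
\Delta\leq4\eta\,\E\|P\xi\|+2\sqrt{\frac{2\log(2M)\,\E\|P\xi\|^4}{m}} .
\]
The first term is at most $1/8$. So is the second when $C_0$ is large enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first recall why \eqref{twopoint} holds. If $\|X(u-u')\|\leq1$, then by \eqref{noise} and Pinsker's inequality the laws $Q_{Xu}$ and $Q_{Xu'}$ share a common part of mass at least $1/2$. For any estimator $g$, integrate $N(g-u)+N(g-u')\geq N(u-u')$ over that part. This gives $2\cR_N(g)\geq N(u-u')/2$. In general, cut the segment $[u,u']$ into $\lfloor\|X(u-u')\|\rfloor+1$ equal pieces.

The next lemma is the decoupling argument of \cite{RZ,XR}, in the form that we need.

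\begin{lemma}\label{lem:dec}
Let $w$ be a random vector, jointly distributed with $\xi$, with $I(\xi;w)\leq I_0$. Let $h\geq0$ be continuous and $L$-Lipschitz in its second argument, with $L>0$. For fixed $v$, put $\bar h(v)=\E h(v,\xi)$. Then
\[
\E\bar h(w)\leq\E h(w,\xi)+L\theta,
\]
where $\theta=\sqrt{2I_0}$ for Gaussian noise and $\theta=\kappa(1+I_0)$ under \eqref{noise}.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz with $\E f(\xi)=0$, and put $M(t)=\E e^{tf(\xi)}$. For Gaussian noise, $\log M(t)\leq t^2/2$ \cite{BLM}. Under \eqref{noise} we follow \cite{AS}. For bounded $f$, the variance inequality applied to $e^{tf/2}$ gives $M(t)\leq(1-\kappa^2t^2/4)^{-1}M(t/2)^2$ for $0<t<2/\kappa$. Iterating,
\[
\log M(1/\kappa)\leq-\sum_{k\geq0}2^k\log(1-4^{-k-1})\leq1 .
\]
Truncation and Fatou's lemma extend this to unbounded $f$.

Now let $\phi(v,x)=(\bar h(v)-h(v,x))/L$. For each $v$ it is centred and $1$-Lipschitz in $x$, and $|\phi(v,x)|\leq\|x\|+\E\|\xi\|$. Let $\xi'$ be a copy of $\xi$ independent of $w$. The variational formula for relative entropy gives, for $t>0$,
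\[
t\,\E\phi(w,\xi)\leq I_0+\log\E e^{t\phi(w,\xi')} .
\]
Optimize over $t$ in the Gaussian case, and take $t=1/\kappa$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\beta\in K$, a seminorm $N$ with $\cR_N^*<\infty$, a number $r>\cR_N^*$, and an estimator $g$ with $\cR_N(g)\leq r$. We work conditionally on $c$ until the last step. With $V$ as in Proposition~\ref{prop:bias}, put
\[
u^*=c+\frac{\beta-c}{\lambda},\qquad
\hat u=c+\frac{\hat\beta_\lambda-c}{\lambda},\qquad
Z=Xu^*+\frac V\lambda .
\]
Then $u^*,\hat u\in K$ and $\hat\beta_\lambda-\beta=\lambda(\hat u-u^*)$. By \eqref{Vproj}, $Z=Z(\xi)$ lies in $XK$ and is $1/\lambda$-Lipschitz in $\xi$. Since \eqref{dls} is solved to accuracy $1$, the projection inequality gives $\|X\hat\beta_\lambda-\Pi_{XK_\lambda(c)}(y)\|\leq1$. Equivalently,
\begin{equation}\label{inexact}
\|X\hat u-Z\|\leq1/\lambda .
\end{equation}

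\textbf{1. A Lipschitz substitute for the loss.} For $v\in\R^p$ and $z\in\R^n$, define
\[
H(v,z)=\inf_{u\in K}\big\{N(u-v)+4r\|Xu-z\|\big\}.
\]
This function is non-negative and continuous. In $z$ it is convex and $4r$-Lipschitz. By \eqref{twopoint} and the triangle inequality,
\begin{equation}\label{sandwich}
H(v,Xu)\leq N(u-v)\leq H(v,Xu)+4r\qquad\text{for all }u\in K .
\end{equation}
Write $\bar H(v)=\E H(v,Z)$.

\textbf{2. The second experiment.} Let $\zeta$ be an independent copy of the noise, and put $Y=Z+\zeta$ and $w=g(Y)$. Given $\xi$, we have $Z=Xu$ for some $u\in K$, so $Y$ is an observation with parameter $u$. The left inequality in \eqref{sandwich} and the risk bound for $g$ give $\E H(w,Z)\leq r$. By data processing, \eqref{noise} and Proposition~\ref{prop:bias},
\[
I(\xi;w)\leq I(\xi;Y)\leq\E\,\KL(Q_Z\|Q_{Xu^*})\leq\frac{\E\|V\|^2}{2\lambda^2}\leq\frac{W_\lambda^*}{2\lambda^2}=:I_0 .
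\]
Apply Lemma~\ref{lem:dec} to $h(v,x)=H(v,Z(x))$, with $L=4r/\lambda$. It gives $\E\bar H(w)\leq r+4r\theta/\lambda$. Hence there is a deterministic $v_0$ with
\begin{equation}\label{v0}
\bar H(v_0)\leq r+4r\theta/\lambda .
\end{equation}

\textbf{3. Both $\hat u$ and $u^*$ are close to $v_0$.} By \eqref{sandwich} and \eqref{inexact},
\[
\E N(\hat u-v_0)\leq4r+\bar H(v_0)+4r/\lambda .
\]
Next, $Xu^*=\E Z-\E V/\lambda$, and Jensen's inequality gives $H(v_0,\E Z)\leq\bar H(v_0)$. Therefore
\[
N(u^*-v_0)\leq4r+H(v_0,Xu^*)\leq4r+\bar H(v_0)+4r\|\E V\|/\lambda .
\]
Add these two inequalities, multiply by $\lambda$ and use \eqref{v0}. We obtain
\[
\E N(\hat\beta_\lambda-\beta)\leq r\big(10\lambda+8\theta+4\|\E V\|+4\big).
\]

\textbf{4. Averaging over the centre.} By Proposition~\ref{prop:bias},
\[
\|\E V\|\leq\sqrt{W_\lambda^*/\lambda}+\sqrt{W_\lambda^*-W_\lambda(c)},
\]
and the last term has mean at most $1$ over $c$. Taking the supremum over $\beta$ and letting $r$ decrease to $\cR_N^*$ gives
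\[
\rho(\hat\beta_\lambda)\leq18\lambda+8\theta+4\sqrt{W_\lambda^*/\lambda}.
\]
For Gaussian noise, $\theta=\sqrt{W_\lambda^*}/\lambda\leq\sqrt{W_\lambda^*/\lambda}$ and $W_\lambda^*\leq d$, which proves part 1. In general, $\lambda=d^{1/3}$ gives $\theta\leq\kappa+\kappa^3d^{1/3}/2$ and $\sqrt{W_\lambda^*/\lambda}\leq\kappa d^{1/3}$, which proves part 2.
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

We construct a design with so many columns that the true one cannot be located, in the spirit of soft covering by random codes \cite{Wyner}. An estimate can then correlate with the true column only by having a large $\ell_1$ norm.

\begin{lemma}\label{lem:code}
Let $n$ be large enough and $n^{1/4}\leq\ell\leq n^{1/2}$. There is a design with $n$ rows and columns $x_1,\dots,x_p$ of norm $\ell$ with the following property. If $J$ is uniform on $\{1,\dots,p\}$ and $y=x_J+\xi$, then every estimator satisfies
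\[
\Pp\Big(|\langle x_J,X\hat\beta\rangle|\leq22\,\frac{\ell^4}{n}\,\|\hat\beta\|_1\Big)\geq\frac78 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\ell/\sqrt n$ and $p=\lceil e^{10\ell^2}\rceil$. Let $x_j=\alpha\sigma_j$, where the $\sigma_j$ are independent and uniform on $\{-1,1\}^n$. Let $\tau_i=\tanh(\alpha y_i)$. Given $(X,y)$, the probability that $J=j$ is proportional to
\[
\omega_j=\prod_{i=1}^n(1+\sigma_{ji}\tau_i).
\]
Let $E$ be the event, determined by $(X,y)$, that
\[
\max_j|\langle\sigma_j,\tau\rangle|\leq14\ell^2,\qquad
\sum_j\omega_j\geq\frac p2,\qquad
\sum_j\omega_j(\sigma_j-\tau)(\sigma_j-\tau)^T\preceq2pI_n .
\]
We first show that $\Pp(E)\to1$, uniformly in $\ell$.

\textbf{The true column.} With probability tending to $1$ we have $\|y\|\leq3\sqrt n$, and then $\|\tau\|\leq3\ell$. The variables $\sigma_{Ji}\tau_i=\tanh(\alpha^2+\alpha\sigma_{Ji}\xi_i)$ are independent. Since $\tanh$ is odd and $1$-Lipschitz, their means are at most $\alpha^2$ in absolute value and their variances are at most $\alpha^2$. By Chebyshev's inequality, $|\langle\sigma_J,\tau\rangle|\leq2\ell^2$ with probability tending to $1$. In that case $\omega_J\leq e^{2\ell^2}$, and the term $j=J$ of the matrix sum has norm at most $4ne^{2\ell^2}=o(p)$.

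\textbf{The other columns.} Condition on $(J,\sigma_J,y)$, with $\|\tau\|\leq3\ell$. The other columns remain independent and uniform. By Hoeffding's inequality, one of them violates the first condition with probability at most $2pe^{-196\ell^2/18}=o(1)$. For $j\neq J$,
\[
\E\omega_j=1,\qquad
\E\omega_j^2=\prod_i(1+\tau_i^2)\leq e^{9\ell^2},
\]
and
\[
\E\,\omega_j(\sigma_j-\tau)(\sigma_j-\tau)^T=\operatorname{diag}(1-\tau_i^2)\preceq I_n .
\]
The average of these $p-1$ weights has variance at most $e^{9\ell^2}/(p-1)$. The average of the matrices has mean squared Frobenius deviation at most $16n^2e^{9\ell^2}/(p-1)$. Both tend to $0$, because $\ell^2\geq\sqrt n$. Hence $\Pp(E)\to1$, and we fix a design $X$ with $\Pp(E\mid X)\geq15/16$.

\textbf{The correlation.} Condition on a value of $y$ for which $E$ holds, and on the internal randomness of the estimator. Write
\[
\langle x_J,X\hat\beta\rangle=\alpha\langle\tau,X\hat\beta\rangle+\alpha\langle\sigma_J-\tau,X\hat\beta\rangle .
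\]
By the first condition in $E$, the first term is at most $14(\ell^4/n)\|\hat\beta\|_1$ in absolute value. By the other two conditions, the second term has conditional second moment at most
\[
4\alpha^2\|X\hat\beta\|^2\leq4\,\frac{\ell^4}{n}\|\hat\beta\|_1^2\leq4\Big(\frac{\ell^4}{n}\Big)^2\|\hat\beta\|_1^2 .
\]
Its absolute value therefore exceeds $8(\ell^4/n)\|\hat\beta\|_1$ with conditional probability at most $1/16$.
\end{proof}

\begin{proof}[Proof of parts 1 and 2]
Take the design of Lemma~\ref{lem:code} and let $\rho=\rho(\hat\beta)$. The minimax risk for $\|\cdot\|_1$ is at most $1$, as the zero estimator shows. The minimax risk for $N_j(u)=|\langle x_j,Xu\rangle|$ is at most $\ell$, as $X^+y$ shows. Take $\beta=e_J$. By Markov's inequality, each of the events
\[
\|\hat\beta\|_1\leq1+4\rho,\qquad \langle x_J,X\hat\beta\rangle\geq\ell^2-4\rho\ell
\]
has probability at least $3/4$. With positive probability they hold together with the event of the lemma, and then
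\begin{equation}\label{conflict}
\ell^2-4\rho\ell\leq22\,\frac{\ell^4}{n}\|\hat\beta\|_1 .
\end{equation}

For part 1, take $\ell=n^{1/3}$ and use $\|\hat\beta\|_1\leq1+4\rho$. This gives $n^{1/3}\leq22+92\rho$.

For part 2, every point of $K_\lambda(c)$ has $\ell_1$ norm at most $2\lambda$. Take $\ell^2=n/(88\lambda)$, which is allowed by the lemma for large $n$. The right-hand side of \eqref{conflict} is at most $\ell^2/2$. Hence $\rho\geq\ell/8\geq\sqrt{n/\lambda}\,/80$.
\end{proof}

\begin{proof}[Proof of part 3]
Put $a=(\log n)^{-1/2}$, $q=\lceil(n/\log n)^{1/3}\rceil$, $k=\lfloor n/q\rfloor$ and $X=kaI_n$. Take $k$ disjoint blocks of $q$ indices, and form $S$ by drawing one index from each block, uniformly and independently. Let $\beta$ be the uniform probability vector on $S$.

The minimax risk for $\|\cdot\|_1$ is at most $1$. For the total over a fixed set of $k$ indices it is at most $1/(a\sqrt k)$, as $y/(ka)$ shows. Suppose that $\hat\beta$ is within a factor $\rho$ of minimax for these losses. Then each of the events
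\[
\|\hat\beta\|_1\leq1+4\rho,\qquad \sum_{i\in S}\hat\beta_i\geq1-\frac{4\rho}{a\sqrt k}
\]
has probability at least $3/4$.

Within a block, $\Pp(i\in S\mid y)$ is proportional to $e^{ay_i}$. With probability tending to $1$ we have $\max_i|y_i|\leq2/a$, and then $\Pp(i\in S\mid y)\leq e^4/q$ for all $i$. By the conditional Markov inequality, $\sum_{i\in S}|\hat\beta_i|\leq4e^4\|\hat\beta\|_1/q$ with probability at least $3/4-o(1)$. The three events intersect, so
\[
1\leq\frac{4\rho}{a\sqrt k}+\frac{4e^4(1+4\rho)}{q}.
\]
Since $a\sqrt k/q\to1$ and $q\to\infty$, we get $\rho\geq c_0q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Let $\ell=n^{1/3}/4$. Write points of $\R^{2n}$ as $u=(u_1,u_2)$, and define $Xu=\sqrt\ell\,u_1$. Let $B\subset\R^n$ be a polytope lying between the balls of radii $1/2$ and $1$ about the origin, and put $K_0=B\times B$. For unit vectors $a,v\in\R^n$, define
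\[
\beta^*=(\sqrt\ell\,a,\ \ell v),\qquad
L_a=\{u\in K_0:|\langle a,Xu\rangle|\leq1\},
\]
\[
K_{a,v}=\operatorname{conv}\big(L_a\cup\{\beta^*,-\beta^*\}\big).
\]
For large $n$, these polytopes lie between the balls of radii $1/n$ and $n$.

\textbf{1. The minimax risk is bounded.} Every point of $K_{a,v}$ has the form $\beta=t\beta^*+u$ with $u\in L_a$. Then $\langle a,y\rangle=t\ell+\langle a,Xu\rangle+\langle a,\xi\rangle$. Since $\|\beta^*\|\leq\sqrt2\,\ell$ and $\|u\|\leq\sqrt2$, the estimator $\langle a,y\rangle\beta^*/\ell$ has risk at most $3\sqrt2$. Thus $\cR_N^*\leq5$.

\textbf{2. A simulated run.} Draw $a$ and $v$ independently and uniformly on the sphere, and take $\beta=\beta^*$, so that $y=\ell a+\xi$. Run the estimator on this $y$, but answer its calls with $\Pi_{K_0}$. If it asks for more than $T=e^{5\ell}$ calls, stop it and output $0$. This run depends only on $y$ and on the internal randomness of the estimator.

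For a query $u$, put $q=\Pi_{K_0}(u)$ and $g=u-q$. Call the query \emph{good} if
\[
|\langle a,q_1\rangle|\leq\frac{\|q_1\|}{2\sqrt\ell},\qquad
|\langle a,g_1\rangle|\leq\frac{\|g_1\|}{2\sqrt\ell},\qquad
|\langle v,g_2\rangle|\leq\frac{\|g_2\|}{2\ell}.
\]
For a good query, the first condition gives $q\in L_a$. The other two give
\[
|\langle g,\beta^*\rangle|\leq\tfrac12(\|g_1\|+\|g_2\|)\leq\max_{x\in K_0}\langle g,x\rangle=\langle g,q\rangle .
\]
Hence $\langle g,x-q\rangle\leq0$ for all $x\in K_{a,v}$, which means that $q=\Pi_{K_{a,v}}(u)$. If all simulated queries are good, the true run agrees with the simulated run for its first $\lfloor T\rfloor$ calls.

\textbf{3. All queries are good with high probability.} We use the spherical cap bound $\Pp(|\langle a,x\rangle|>t\|x\|)\leq2e^{-nt^2/2}$ for fixed $x$, together with $n=64\ell^3$. The simulated run is independent of $v$. So the third condition fails for some query with probability at most $2Te^{-8\ell}=o(1)$.

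For the first two conditions, let $\Pp_0$ be the law under which $y\sim\mathcal N(0,I_n)$ is independent of $a$. Under $\Pp_0$, one of them fails for some query with probability at most $4Te^{-8\ell^2}$. The density of the true law with respect to $\Pp_0$ is $\exp(\ell\langle a,y\rangle-\ell^2/2)$, and its second moment under $\Pp_0$ is $e^{\ell^2}$. By the Cauchy--Schwarz inequality, the true failure probability is at most $(4Te^{-7\ell^2})^{1/2}=o(1)$.

\textbf{4. The error.} The true run makes at most $e^{4\ell}$ calls in expectation, so it makes more than $T$ with probability at most $e^{-\ell}$. The two runs therefore have the same output with probability $1-o(1)$.

The second block $\hat\beta_2$ of the simulated output is independent of $v$. With probability at least $1/2$ we have $\langle\hat\beta_2,v\rangle\leq0$, and then $\|\hat\beta_2-\ell v\|\geq\ell$. The expected error of the true run, averaged over $(a,v)$, is thus at least $2\ell/5=n^{1/3}/10$ for large $n$. Some pair $(a,v)$ has at least this expected error, and $\cR_N^*\leq5$ for that pair.
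\end{proof}

\end{document}
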